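# Sharp convergence conditions and error estimates for finite approximations of deterministic mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy-regularized finite games with which Gianatti, Silva, and Zorkot approximate deterministic mean field games with control-affine dynamics. Let $\Delta t$, $\Delta x$ be the steps and $\varepsilon$ the entropy weight. For continuous costs, bounded below, convex and of $p$-growth in the control, and for large enough control cutoffs, we prove subsequential convergence when $\Delta t$, $\Delta x/\Delta t$, and $\varepsilon/\Delta t$ vanish. This removes a logarithm from the known condition, and an example shows that all three conditions are necessary. The growth in the state and the initial distribution are arbitrary. For smooth, separable, monotone data with positive definite Hessian in the control, and a bounded, compactly supported initial density, we prove a Wasserstein error estimate that is linear in these three quantities. In that setting a suitable entropy weight raises the order in $\Delta x$ from $1/2$ to any exponent below $2/3$, and $2/3$ cannot be exceeded.

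**AMS Subject Classification:** 91A16, 49N80, 49M25, 65M15.

## 1. Introduction

Mean field games (MFGs), due to Lasry and Lions [18] and to Huang, Malhamé, and Caines [17], model Nash equilibria among many small interacting agents. In the deterministic case an equilibrium can be defined as a probability measure on paths which is concentrated on the optimal responses to its own time marginals (see e.g. [4]). We are interested in approximating such Lagrangian equilibria when the agents follow
$$\dot\gamma(t)=A(t,\gamma(t))+B(t,\gamma(t))\alpha(t).\tag{1.1}$$

Semi-Lagrangian and Lagrange–Galerkin schemes for the first order MFG system are shown to converge in [3, 8, 9, 7]. Hadikhanloo and Silva [16] instead approximate Lagrangian equilibria by discrete time, finite state games [14] with an entropy penalty of weight $\varepsilon$. Gianatti and Silva [12] extend this method to (1.1), which includes control of the acceleration. Gianatti, Silva, and Zorkot [13, Theorem 4.2] allow locally Lipschitz costs of polynomial growth in the state, when $B$ does not depend on the state and the initial distribution has compact support. They obtain subsequential convergence, without a rate, if
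$$\Delta t\to0,\qquad \Delta x/\Delta t\to0,\qquad \varepsilon|\log\Delta x|/\Delta t\to0 .$$
A logarithmic condition of the same kind appears in the recent extension to state constraints [11]. Rates are known for other approximations. Mészáros and Osborne [20] treat a particle method under displacement monotonicity, where the value function has a Lipschitz gradient. Ciampa and Goffi [10] treat vanishing viscosity under Lasry–Lions monotonicity, and their Wasserstein rate assumes a uniform bound on second derivatives of the value functions.

We keep the scheme of [12, 13] and improve the theorem of [13] in three ways.

First, Theorem 4.1 gives convergence under
$$\Delta t\to0,\qquad \Delta x/\Delta t\to0,\qquad \varepsilon/\Delta t\to0.\tag{1.2}$$
The costs are only continuous, bounded below, and convex with $p$-growth in the control. Their growth in the state is unrestricted, $B$ may depend on the state, and the initial distribution is arbitrary. As in [13], $B$ has an invertible block and the discrete controls are truncated at a sufficiently high level.

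Second, suppose that the data are smooth, separable, and Lasry–Lions monotone, with positive definite Hessian in the control, and that the initial density is bounded with compact support. Then, for suitable cutoffs, Theorem 5.1 bounds the Wasserstein distance on path space between the discrete and the continuous equilibrium by
$$C_q\Big(\Delta t+\frac{\varepsilon}{\Delta t}+\frac{\Delta x}{\Delta t}\Big(1+\frac{\varepsilon\Delta t}{\Delta x^2}\Big)^{-q}\Big)\qquad\text{for every }q\ge0.\tag{1.3}$$
Strict monotonicity, controllability, and differentiability of the value function are not required. The last term shows that the entropy damps the error caused by restricting the velocities to a lattice. With $\varepsilon=\Delta t^2$ one reaches the order $\Delta x^\beta$ for every $\beta<2/3$.

Third, Theorem 6.1 gives a game satisfying the assumptions of [13], and ours, for which (1.2) is necessary. For this game the order in $\Delta x$ is at most $2/3$, and at most $1/2$ if the entropy weight is too small.

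Several ideas come from elsewhere. The compactness strategy is that of [16, 12, 13], and, like [11], we compare trajectories instead of using viscosity solutions. Bounding the entropy by spreading mass over blocks is familiar in optimal transport [6], and the ratio of entropy weight to time step is also decisive for entropic gradient flows [1]. The error estimate uses the monotonicity argument of [18], the link between adjoint states and semiconcavity [5], and $L^1$ bounds on second differences in the spirit of [19]. The damping in (1.3) is related to dithering [15] and to the smoothing of lattice Gaussians [21].

Section 2 contains the assumptions. Section 3 studies the problem of a single agent, and Section 4 proves convergence of the finite games. The error estimate is proved in Section 5 and the lower bounds in Section 6.

## 2. Preliminaries

We write $|\cdot|$ for the infinity norm and the induced matrix norm, and $\sharp$ for push-forward. The space $\mathcal P(E)$ of probability measures on $E$ carries the narrow topology, metrized by the bounded Lipschitz distance, and $d_1$ is the 1-Wasserstein distance. The space $\Gamma=C([0,T];\mathbb R^d)$ has the supremum norm, and $e_t(\gamma)=\gamma(t)$. Controls take values in $\mathbb R^r$, $r\le d$. We set $b(t,x,a)=A(t,x)+B(t,x)a$ and denote by $A_1,B_1$ the first $r$ rows of $A,B$.

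The other data are $m_0\in\mathcal P(\mathbb R^d)$ and the costs $\ell(t,a,x,\mu)$ and $g(x,\mu)$, where $\mu\in\mathcal P(\mathbb R^d)$. The following two assumptions are always in force.

**(H1)** $\ell$ and $g$ are continuous and $\ell$ is convex in $a$. For some $p>1$, $c_0,C_0>0$, and some nondecreasing $\kappa:[0,\infty)\to[0,\infty)$,
$$c_0|a|^p-C_0\le\ell(t,a,x,\mu)\le\kappa(|x|)(1+|a|^p),\qquad -C_0\le g(x,\mu)\le\kappa(|x|).$$

**(H2)** $A$ and $B$ are continuous, locally Lipschitz in $x$ uniformly in $t$, and $|A|+|B|\le C_0(1+|x|)$. The matrix $B_1(t,x)$ is invertible for all $(t,x)$.

The error estimate needs two more.

**(H3)** $m_0$ has compact support, and
$$|\ell(t,a,x,\mu)-\ell(t,a,y,\mu)|+|g(x,\mu)-g(y,\mu)|\le\kappa(|x|+|y|)(1+|a|^p)|x-y|.$$

**(H4)** The following hold.

(i) $\ell=\ell_0(t,a,x)+f(t,x,\mu)$. For $\Psi=f(t,\cdot,\cdot)$ and $\Psi=g$, and compactly supported $\mu_1,\mu_2$,
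$$\int\big(\Psi(x,\mu_1)-\Psi(x,\mu_2)\big)\,d(\mu_1-\mu_2)(x)\ge0 .$$

(ii) $\ell_0,A,B$ are $C^\infty$ and $D^2_{aa}\ell_0$ is positive definite everywhere. The derivatives $D_xf,D_xg$ exist and, for each compact $K$, are Lipschitz in all their arguments for $x\in K$ and $\mu\in(\mathcal P(K),d_1)$.

(iii) $m_0$ has a bounded density.

For $m\in C([0,T];\mathcal P(\mathbb R^d))$ and $\alpha\in L^p([0,T];\mathbb R^r)$, let
$$J[m](x,\alpha)=\int_0^T\ell(t,\alpha(t),\gamma(t),m(t))\,dt+g(\gamma(T),m(T)),$$
where $\gamma$ solves (1.1) with $\gamma(0)=x$. By (H2), $\gamma$ determines $\alpha$.

**Problem 2.1.** Find $\xi^*\in\mathcal P(\Gamma)$ with $e_0\sharp\xi^*=m_0$ such that $\xi^*$-a.e. $\gamma$ is the trajectory of a minimizer of $J[m](\gamma(0),\cdot)$, where $m(t)=e_t\sharp\xi^*$.

**Remark 2.1.** Convexity in $a$ is not listed among the assumptions of the preprint [13], but it is needed for the lower semicontinuity used in its Proposition 3.1. It cannot be omitted: for $\dot\gamma=\alpha$, $\ell=(a^2-1)^2+x^2$, $g=0$, and $m_0=\delta_0$, there is no optimal control and hence no equilibrium.

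**Theorem 2.1.** *Under (H1) and (H2), Problem 2.1 has a solution. Under (H1)–(H4), the solution is unique.*

*Proof.* Existence follows from Theorem 4.1 with $R_n(x)=n+\max_t|B_1(t,x)^{-1}|$. Theorem 5.1 is proved for an arbitrary solution, so any two solutions are limits of the same sequence. ∎

## 3. The individual control problem and its discretization

Let $v[m](t,x)$ be the optimal cost starting from $x$ at time $t$. By Grönwall's lemma, trajectories are bounded in $W^{1,p}$ in terms of $|x|$ and $\|\alpha\|_{L^p}$. They converge uniformly when the initial points converge and the controls converge weakly in $L^p$. We recall a standard semicontinuity property.

**Lemma 3.1.** *Let Borel maps $(s_n(t),y_n(t),\mu_n(t))$ converge uniformly to a continuous map $(t,\gamma(t),m(t))$, and let $\alpha_n\rightharpoonup\alpha$ in $L^p$. Then*
$$\liminf_n\int_0^T\ell(s_n,\alpha_n,y_n,\mu_n)\,dt\ge\int_0^T\ell(t,\alpha,\gamma,m)\,dt .$$

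*Proof.* The functions $\ell^L(t,a,x,\mu)=\inf_{a'}\{\ell(t,a',x,\mu)+L|a-a'|\}$ are convex and Lipschitz in $a$, and increase to $\ell$ as $L\to\infty$. For bounded $x$, comparison with $a'=0$ confines $a'$ to a ball independent of $a$. Hence $\ell^L(s_n,a,y_n,\mu_n)-\ell^L(t,a,\gamma,m)\to0$ uniformly in $(t,a)$. The claim for $\ell^L$ follows by convexity, and monotone convergence concludes. ∎

The next result is a local version of [13, Proposition 3.1].

**Proposition 3.1.** *Optimal controls exist, and $v[m](0,\cdot)$ is locally bounded and upper semicontinuous. If (H3) holds and $K$ is compact, there is $C_K$, independent of $m$ and $t$, such that $v[m](t,\cdot)$ is $C_K$-Lipschitz on $K$ and all optimal controls from $K$ are bounded by $C_K$.*

*Proof.* Comparison with the null control bounds $v$, and bounds nearly optimal controls in $L^p$, locally uniformly in $x$ and uniformly in $(t,m)$. Existence follows from Lemma 3.1. Each $J[m](\cdot,\alpha)$ is continuous by dominated convergence, so the infimum is upper semicontinuous.

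Assume (H3) and use an optimal control for $x$ at the point $y$. The two trajectories stay bounded and within $C|x-y|$ of each other, which gives the Lipschitz bound. Next let $\alpha$ be optimal, and compare it with the null control on $[s,s+\eta]$. The endpoints differ by at most $C\int_s^{s+\eta}|\alpha|$. Dynamic programming and the Lipschitz bound on a larger compact set give
$$c_0\int_s^{s+\eta}|\alpha|^p\le C\eta+C\int_s^{s+\eta}|\alpha| .$$
Thus $c_0|\alpha|^p\le C(1+|\alpha|)$ a.e. ∎

We now describe the scheme. For $N,N_s\in\mathbb N$ and $\varepsilon>0$, set
$$h=\Delta t=T/N,\quad t_k=kh,\quad\Delta x=1/N_s,\quad\rho=\Delta x/h,\quad\lambda=\varepsilon/h .$$
We always assume $\rho\le1$, and we write $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. Let $(\psi_y)$ be the multilinear nodal basis of $\mathcal G=\Delta x\,\mathbb Z^d$. Given a cutoff $R:\mathbb R^d\to(0,\infty)$, the controls allowed at $x\in\mathcal G$ are
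$$\mathcal A_k(x)=\{a\in\mathbb R^r:\ |a|\le R(x),\ A_1(t_k,x)+B_1(t_k,x)a\in\rho\mathbb Z^r\}.$$
An agent using $a$ moves to $y$ with probability $\psi_y(x+hb(t_k,x,a))$. The new position has mean $x+hb(t_k,x,a)$ and lies within $\Delta x$ of it.

Fix a finitely supported $M_0\in\mathcal P(\mathcal G)$, and let $\mathcal S_k$ be the finite set of nodes reachable from $\operatorname{supp}M_0$ in $k$ steps. We assume throughout that $\mathcal A_k(x)\neq\emptyset$ on $\mathcal S_k$, which holds if $R\ge\rho|B_1^{-1}|$ there. Put $\mathcal E(\nu)=\sum_a\nu(a)\log(\nu(a)/\rho^r)$. For a flow of measures $M=(M_k)$, define $V_N=g(\cdot,M_N)$ and
$$V_k(x)=\min_{\nu\in\mathcal P(\mathcal A_k(x))}\Big\{\sum_a\nu(a)\Big[h\ell(t_k,a,x,M_k)+\sum_y\psi_y(x+hb(t_k,x,a))V_{k+1}(y)\Big]+\varepsilon\mathcal E(\nu)\Big\}.\tag{3.1}$$
The factor $\rho^r$ only adds a constant to $V_k$. For $R(x)=C_{\rm b}(1+|x|)$, the minimizers are therefore those of the scheme in [13].

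A policy $(\nu_k)$, with $\nu_k\in\mathcal P(\mathcal A_k(X_k))$ a function of the current state, generates random states $X_k$ and controls $a_k$. We denote by $X(\cdot)$ the piecewise affine interpolation and by $a(\cdot)$ the piecewise constant one. By dynamic programming, $V_0(x)$ is the minimum, over policies started at $x$, of
$$\mathcal C[M]=\mathbb E\Big[\hat J+\lambda\sum_{k<N}h\,\mathcal E(\nu_k)\Big],\qquad\hat J=\sum_{k<N}h\,\ell(t_k,a_k,X_k,M_k)+g(X_N,M_N).$$
Since $1+|X_{k+1}|\le(1+|X_k|)(1+Ch(1+|a_k|))$, every realization satisfies
$$1+\|X\|_\infty\le(1+|X_0|)\,e^{C(1+\|a\|_{L^1})},\qquad|\dot X(t)-b(\underline t,X(\underline t),a(t))|\le\rho .\tag{3.2}$$

For a sequence of schemes we impose the following condition on the cutoffs.

**(R)** $R_0:=\inf_{n,x}R_n(x)>0$, and one of the following holds.

(a) $R_n\to\infty$ uniformly on compact sets.

(b) $R_n\ge R$ for a positive, locally Lipschitz function $R$ such that, for every $m$ and every $x\in\operatorname{supp}m_0$, some optimal pair satisfies $|\alpha|\le R(\gamma)$ a.e.

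No relation between $R_n$ and the steps is required in (a). Under (H3), a large constant satisfies (b), by Proposition 3.1.

**Proposition 3.2.** *Assume (R) and $h_n,\rho_n,\lambda_n\to0$. Let $V^n$ solve (3.1) for a flow $M^n$.*

(i) *For each compact $K$ there is $C_K$ such that, for large $n$, the optimal chain from any $x\in K\cap\mathcal S_0^n$ satisfies*
$$V_0^n(x)\le C_K,\qquad\mathbb E\|a\|_{L^p}^p\le C_K,\qquad\mathbb E\hat J\le V_0^n(x)+C_K\lambda_n .$$

(ii) *If $t\mapsto M^n_{\lfloor t/h_n\rfloor}$ converges uniformly to a continuous flow $m$, and $\mathcal S_0^n\ni x_n\to x\in\operatorname{supp}m_0$, then $\limsup_nV_0^n(x_n)\le v[m](0,x)$.*

*Proof.* For states in a compact set, $B_1^{-1}$ is bounded. Hence any ball of fixed radius $s$ in $\mathbb R^r$ contains at least $(cs/\rho_n)^r$ points of the control lattice when $n$ is large. The uniform law $\nu$ on these points satisfies
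$$\mathcal E(\nu)\le-r\log(cs).\tag{3.3}$$

(i) Use the uniform law on the lattice controls with $|a|\le R_0$. By (3.2) and (3.3), $V_0^n(x)\le C_K$.

For any $\nu\in\mathcal P(\mathcal A_k(y))$, Jensen's inequality gives
$$\mathcal E(\nu)+\sum_a\nu(a)|a|\ge-\log\Big(\rho^r\sum_{a\in\mathcal A_k(y)}e^{-|a|}\Big)\ge-C-r\log(1+|y|).$$
For the last step, note that $w=A_1+B_1a\in\rho\mathbb Z^r$ satisfies $|a|\ge|w-A_1|/(C_0(1+|y|))$. Together with (3.2), this yields
$$V_0^n(x)\ge\mathbb E\hat J-C_K\lambda_n(1+\mathbb E\|a\|_{L^1}).$$
Since $\hat J\ge c_0\|a\|_{L^p}^p-C$, the other two bounds follow.

(ii) Let $(\gamma,\alpha)$ start at $x$ and satisfy $|\alpha|\le R(\gamma)$, where $R$ is positive, locally Lipschitz, and eventually below $R_n$ on each compact set. It suffices to prove that $\limsup V_0^n(x_n)\le J[m](x,\alpha)$. Indeed, in case (b) we can take $\alpha$ optimal. In case (a) we take a truncation of an optimal control and a constant $R$; the costs of the truncations converge to $v[m](0,x)$ by dominated convergence.

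Let $\beta=\alpha/R(\gamma)$, let $\beta_k$ be its mean on $[t_k,t_{k+1}]$, and fix a small $\eta>0$. Let $K$ be the closed 1-neighbourhood of the range of $\gamma$. At a node $y\in K$, choose uniformly among the lattice controls with
$$|a-(1-\eta)R(y)\beta_k|\le\eta R(y).$$
These controls are admissible. As long as $X_k\in K$, and with $F_k(y)=b(t_k,y,R(y)\beta_k)$,
$$X_{k+1}=X_k+hF_k(X_k)+O(h(\eta+\rho)),\qquad\gamma(t_{k+1})=\gamma(t_k)+hF_k(\gamma(t_k))+o(h),$$
uniformly in $k$. The maps $F_k$ are uniformly Lipschitz on $K$. By Grönwall's lemma, every realization stays in $K$ and satisfies
$$\|X-\gamma\|_\infty+\|a-\alpha\|_{L^1}\le C\eta+o(1).$$
The controls are bounded, so $\hat J\le J[m](x,\alpha)+\omega(\eta)+o(1)$, where $\omega(\eta)\to0$ as $\eta\to0$. By (3.3), the entropy contributes at most $C\lambda_n(1+|\log\eta|)$. Let $n\to\infty$ and then $\eta\to0$. ∎

## 4. Convergence of the finite games

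The minimizer in (3.1) is a Gibbs law, which is unique and continuous in $M$. Let $\mathbf{br}(M)$ be the flow of marginals of the optimal chain with the fixed initial law.

**Problem 4.1.** Find $M\in\prod_k\mathcal P(\mathcal S_k)$ with $M=\mathbf{br}(M)$.

Brouwer's theorem provides a solution. We call the law $\xi\in\mathcal P(\Gamma)$ of the corresponding path $X(\cdot)$ a *discrete equilibrium*.

**Theorem 4.1.** *Assume (H1), (H2), (R), and $M_0^n\to m_0$ narrowly. Let $\xi^n$ be discrete equilibria with*
$$\Delta t_n\to0,\qquad\Delta x_n/\Delta t_n\to0,\qquad\varepsilon_n/\Delta t_n\to0 .$$
*Then $(\xi^n)$ is relatively compact in $\mathcal P(\Gamma)$ and every accumulation point $\xi^*$ solves Problem 2.1. Along the corresponding subsequence, $e_t\sharp\xi^n\to e_t\sharp\xi^*$ uniformly in $t$. If Problem 2.1 has only one solution, the whole sequence converges.*

*Proof.* The initial laws are tight. By Proposition 3.2(i) and Markov's inequality, $|X^n(0)|+\|a^n\|_{L^p}$ is bounded in probability. By (3.2), so is $\|X^n\|_{W^{1,p}}$. Hence $(\xi^n)$ is tight.

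Let $\xi^n\to\xi^*$ along a subsequence. By Skorokhod's theorem we may assume that $X^n\to X$ uniformly, almost surely, with $X$ of law $\xi^*$. The control $a^n$ and the cost $\hat J^n$ are functions of the path $X^n$. The marginals converge uniformly to $m(t)=e_t\sharp\xi^*$, because their distance is at most $\mathbb E\min\{2,\|X^n-X\|_\infty\}$.

Set $\underline J=\liminf_n\hat J^n$ and $v=v[m](0,\cdot)$. Fix a realization with $\underline J<\infty$ and a subsequence attaining the lower limit. By (H1), a further subsequence of $a^n$ converges weakly in $L^p$ to some $\alpha$. By (3.2), $X$ is the trajectory of $\alpha$, and Lemma 3.1 gives
$$v(X(0))\le J[m](X(0),\alpha)\le\underline J.\tag{4.1}$$

Let $\chi\ge0$ be continuous with compact support. We apply Fatou's lemma twice, using the lower bound on $\hat J^n$ and both parts of Proposition 3.2. With the convention $0\cdot\infty=0$,
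$$\begin{aligned}\mathbb E[\chi(X(0))\underline J]&\le\liminf_n\mathbb E[\chi(X^n(0))\hat J^n]\\&\le\limsup_n\mathbb E[(\chi V_0^n)(X^n(0))]\le\mathbb E[(\chi v)(X(0))]<\infty .\end{aligned}$$
Since $\chi$ is arbitrary, almost surely $\underline J$ is finite and equality holds in (4.1). Thus $X$ is almost surely optimal. ∎

**Remark 4.1.** Suppose that the initial supports are uniformly bounded and that, for some constant $\bar R$,
$$(1+|B(t,x)|)\,R(x)\le\bar R\,(1+|x|).\tag{4.2}$$
Then $|b|\le C(1+|x|)$ for admissible controls. As in [13, Lemma 3.1], Grönwall's lemma places all the sets $\mathcal S_k$ in a cube $K$ independent of the steps, and the admissible controls are uniformly bounded. Marginals then converge in $d_1$. Costs which are defined and continuous only on $(\mathcal P_1(\mathbb R^d),d_1)$ are also covered: replace $\mu$ by its image under the projection onto $K$.

In the setting of [13], the cutoff $C_{\rm b}(1+|x|)$ satisfies (4.2), and it satisfies (R)(b) by Proposition 3.1(ii) of that paper. With the convexity discussed in Remark 2.1, Theorem 4.1 therefore contains [13, Theorem 4.2].

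## 5. The error estimate

In this section (H1)–(H4) hold. Let $R^*$ bound all optimal controls starting from $\operatorname{supp}m_0$. We assume that
$$R\ge R^*+1,\qquad(4.2)\text{ holds},\qquad M_0=\Pi\sharp m_0,\tag{5.1}$$
where $\Pi$ maps a point to a nearest node. Large constant cutoffs always qualify. If $B$ is bounded, so does $C_{\rm b}(1+|x|)$ with $C_{\rm b}$ large. Fix $q\ge0$ and set
$$\tau=\rho\,(1+\lambda/\rho^2)^{-q},\qquad\delta=h+\lambda+\tau .$$
Distinguishing the cases $\lambda\ge\rho^2$ and $\lambda<\rho^2$ shows that $\rho^2\le2^q\delta$. The constants $c,C>0$ below depend only on the data, $\bar R$, and $q$.

### 5.1. Nearly optimal controls

Fix any solution $\xi^*$ of Problem 2.1. By Proposition 3.1, its flow $m$ is supported in a fixed compact set and is Lipschitz for $d_1$. Write $J=J[m]$, $v=v[m](0,\cdot)$, and
$$H(t,y,a,P)=\ell(t,a,y,m(t))+P\cdot b(t,y,a).$$
The gradient of $H$ in $(y,a,P)$ is locally Lipschitz in all four variables. Let $Q$ be a closed cube containing $\operatorname{supp}m_0$. Let $L$ bound the discrete admissible controls and the optimal controls from $Q$.

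For $x\in Q$ and $\|\alpha\|_\infty\le L$, with trajectory $\gamma$, define the adjoint state by
$$-\dot P=D_yH(t,\gamma,\alpha,P),\qquad P(T)=D_xg(\gamma(T),m(T)).$$
Taylor's formula and integration by parts give, for $|z|\le1$ and $\|u\|_\infty\le1$,
$$J(x+z,\alpha+u)\le J(x,\alpha)+P(0)\cdot z+\int_0^TD_aH(t,\gamma,\alpha,P)\cdot u\,dt+C_1\big(|z|^2+\|u\|_{L^2}^2\big).\tag{5.2}$$

**Lemma 5.1.** *Optimal controls from $Q$ satisfy $D_aH=0$ and are $C$-Lipschitz in time. Moreover, for every $s>0$ there is a Borel function $\omega_s\ge0$ on $Q$, with $\int\omega_s\,dm_0\le Cs$, such that*
$$\|\alpha-\alpha^*\|_{L^1}\le\frac Cs\big(J(x,\alpha)-v(x)\big)+\omega_s(x)$$
*whenever $x\in Q$, $\|\alpha\|_\infty\le L$, and $\alpha^*$ is optimal from $x$.*

*Proof.* Let $G=J(x,\alpha)-v(x)$. Taking $z=0$ and $u$ a small fixed multiple of $-D_aH$ in (5.2) gives
$$\|D_aH(\cdot,\gamma,\alpha,P)\|_{L^2}^2\le CG .$$
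In particular, $D_aH$ vanishes along the optimal triple $(\gamma^*,\alpha^*,P^*)$. On bounded sets $H$ is uniformly convex in $a$. Hence $\alpha^*$ is Lipschitz, and
$$|\alpha-\alpha^*|\le C\big(|D_aH(t,\gamma,\alpha,P)|+|\gamma-\gamma^*|+|P-P^*|\big).$$
Insert this in the state and adjoint equations, and apply Grönwall's lemma to both, forward in time. We obtain
$$\|\alpha-\alpha^*\|_{L^1}\le C\big(\sqrt G+|P(0)-P^*(0)|\big).\tag{5.3}$$

Let $s\le1$ and $z=\pm s\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. By (5.2),
$$v(x+z)\le v(x)+G+P(0)\cdot z+C_1s^2,\qquad v(x-z)\le v(x)-P^*(0)\cdot z+C_1s^2 .$$
Adding the two inequalities gives $|P_i(0)-P_i^*(0)|\le G/s+\omega_{i,s}(x)$, where
$$s\,\omega_{i,s}(x)=2v(x)-v(x+s\mathbf e_i)-v(x-s\mathbf e_i)+2C_1s^2 .$$
The choice $\alpha=\alpha^*$ shows that $\omega_{i,s}\ge0$ on $Q$. The integral of the second difference over $Q$ reduces to integrals of first differences over two slabs of width $s$. It is $O(s^2)$ because $v$ is locally Lipschitz. By (H4)(iii), $\int\omega_{i,s}\,dm_0\le Cs$.

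Since $\sqrt G\le G/s+s$, the claim follows from (5.3) with $\omega_s=C(s+\sum_i\omega_{i,s})$. For $s>1$, take $\omega_s=2LT$. ∎

### 5.2. The cost of one randomized step

**Lemma 5.2.** *Let $\phi\in C^\infty(\mathbb R^r)$ satisfy $\phi(0)=0$ and $\phi(z)\ge c|z|^2$, with each derivative of order at least two bounded. For $w\in\mathbb R^r$ and a probability $\nu$ on $w+\rho\mathbb Z^r$ with finite second moment, set*
$$Z_\phi=\rho^r\sum_{z\in w+\rho\mathbb Z^r}e^{-\phi(z)/\lambda},\qquad F(\nu)=\sum_z\nu(z)\phi(z)+\lambda\mathcal E(\nu)+\lambda\log Z_\phi .$$
*Let $\nu^*\propto e^{-\phi/\lambda}$ be the Gibbs law, and fix $\eta>0$. For small $\delta$, and with constants depending only on $r$, $q$, $\eta$, and the bounds on $\phi$:*

(i) $\big|\lambda\log Z_\phi+\frac\lambda2\log\det\frac{D^2\phi(0)}{2\pi\lambda}\big|\le C\delta^2$.

(ii) $F(\nu)\ge\max\{0,\ c\sum\nu(z)|z|^2-C\delta\}$.

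(iii) *The law $\nu=\nu^*(\,\cdot\mid|z|\le\eta)$ satisfies $F(\nu)\le C\delta^2$ and $|\sum\nu(z)z|+\sum\nu(z)|z|^2\le C\delta$.*

*Proof.* The function $S(w)=\lambda\log Z_\phi$ is smooth and $\rho\mathbb Z^r$-periodic, and $DS=-\sum\nu^*D\phi$. We first show that
$$|DS|\le C\tau^2/\rho.\tag{5.4}$$
We have $D^2S=-\sum\nu^*D^2\phi+\lambda^{-1}\operatorname{Cov}_{\nu^*}(D\phi)\ge-CI$. With periodicity, this gives $|DS|\le C\rho$. Thus (5.4) holds when $\lambda/\rho^2$ is below any fixed constant.

For the remaining case, and for $|s|\le1$, let
$$u_s(y)=\exp\Big(-\int_0^1(1-t)\,D^2\phi(tsy)\,y\cdot y\,dt\Big),$$
which equals $e^{-\phi(sy)/s^2}$ if $s\ne0$. These functions are bounded in the Schwartz space, and $\int u_s\ge c$. Poisson's formula gives
$$Z_\phi=\lambda^{r/2}\sum_{j\in\mathbb Z^r}\widehat{u_{\sqrt\lambda}}\big(j\sqrt\lambda/\rho\big)\,e^{2\pi i\,j\cdot w/\rho}.$$
Use $|\widehat{u_s}(\zeta)|\le C|\zeta|^{-2n}$ with $n\ge2q+r+1$. For large $\lambda/\rho^2$ the term $j=0$ dominates the sum, and differentiation gives $|DS|\le C\lambda\rho^{-1}(\rho^2/\lambda)^n\le C\tau^2/\rho$. This proves (5.4).

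(i) By (5.4), the oscillation of $S$ is at most $C\tau^2$. The mean of $Z_\phi$ over a period cell is $\lambda^{r/2}\int u_{\sqrt\lambda}$. The function $s\mapsto\int u_s$ is even and has a bounded second derivative, so
$$\int u_{\sqrt\lambda}=(2\pi)^{r/2}\det(D^2\phi(0))^{-1/2}+O(\lambda).$$
This gives (i), with error $C(\tau^2+\lambda^2)$.

(ii) $F(\nu)/\lambda$ is the relative entropy of $\nu$ with respect to $\nu^*$, so $F\ge0$. The same fact for $\phi/2$ reads
$$F(\nu)\ge\tfrac12\sum\nu\phi-\lambda\log(Z_{\phi/2}/Z_\phi).$$
By (i), applied to $\phi$ and to $\phi/2$, we have $\lambda\log(Z_{\phi/2}/Z_\phi)\le C\delta$.

(iii) Since $F(\nu^*)=0$, (ii) gives $\sum\nu^*|z|^2\le C\delta$. Also $D\phi(z)=D^2\phi(0)z+O(|z|^2)$ and $|DS|\le C\tau$, so $|\sum\nu^*z|\le C\delta$. By Chebyshev's inequality, the mass $\vartheta$ and the first absolute moment of $\nu^*$ on $\{|z|>\eta\}$ are $O(\delta)$. The moment bounds therefore survive conditioning, and $F(\nu)=-\lambda\log(1-\vartheta)\le C\delta^2$. ∎

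Define
$$\Theta(t,a,x)=\frac12\log\det\frac{B_1(t,x)^{-\top}D^2_{aa}\ell_0(t,a,x)\,B_1(t,x)^{-1}}{2\pi\lambda}.$$
This function is locally Lipschitz, uniformly in $\lambda$. For $x\in\mathcal S_k$ and $\nu\in\mathcal P(\mathcal A_k(x))$, with mean $\bar a$ and $\sigma^2=\sum\nu(a)|a-\bar a|^2$, set
$$\mathcal R_k(x,\nu)=\sum_a\nu(a)\ell_0(t_k,a,x)+\lambda\mathcal E(\nu)-\ell_0(t_k,\bar a,x)-\lambda\Theta(t_k,\bar a,x).$$

**Lemma 5.3.** *There is a constant $\Lambda>0$ such that the following hold for small $\delta$.*

(i) *Every $\nu$ satisfies $\mathcal R_k(x,\nu)\ge c\,\sigma^2\mathbf 1_{\{\sigma^2>\Lambda\delta\}}-C\delta^2$.*

(ii) *For $|a^\circ|\le R^*$ there is $\nu\in\mathcal P(\mathcal A_k(x))$, Borel in $a^\circ$, with $|\bar a-a^\circ|+\sigma^2\le C\delta$ and $\mathcal R_k(x,\nu)\le C\delta^2$.*

*Proof.* We omit the arguments $(t_k,x)$. For $|a^\circ|\le L$, the map $z=B_1(a-a^\circ)$ sends the control lattice onto a translate of $\rho\mathbb Z^r$, and sends $\mathcal A_k(x)$ into a fixed ball. Let
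$$\phi(z)=\ell_0(a^\circ+B_1^{-1}z)-\ell_0(a^\circ)-D_a\ell_0(a^\circ)\cdot B_1^{-1}z .$$
Replace $\phi$ by $\chi\phi+(1-\chi)\,z\cdot z$, where $0\le\chi\le1$ is a fixed smooth, compactly supported function equal to one on that ball. Lemma 5.2 then applies with uniform constants, and $-\lambda\log Z_\phi=\lambda\Theta(a^\circ)+O(\delta^2)$.

For (i), take $a^\circ=\bar a$. Then $\mathcal R_k=F(\nu)+O(\delta^2)$, and Lemma 5.2(ii) concludes.

For (ii), choose $\eta$ so that $|z|\le\eta$ implies $|B_1^{-1}z|\le1$. The law in Lemma 5.2(iii) is admissible by (5.1) and has the required moments. By convexity of $\ell_0$,
$$\mathcal R_k\le F(\nu)+\lambda|\Theta(a^\circ)-\Theta(\bar a)|+C\delta^2\le C\delta^2.\qquad∎$$

### 5.3. Comparison of the equilibria

**Theorem 5.1.** *Assume (H1)–(H4) and (5.1). For every $q\ge0$ there is $C_q$ such that, for all $\Delta x\le\Delta t$ and $\varepsilon>0$, every discrete equilibrium $\xi$ satisfies*
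$$d_1(\xi,\xi^*)\le C_q\Big(\Delta t+\frac\varepsilon{\Delta t}+\frac{\Delta x}{\Delta t}\Big(1+\frac{\varepsilon\Delta t}{\Delta x^2}\Big)^{-q}\Big).$$
*The same bound holds for $\sup_td_1(e_t\sharp\xi,e_t\sharp\xi^*)$. In particular, if $0<\beta<2/3$, $\Delta t\asymp\Delta x^\beta$, and $\varepsilon=\Delta t^2$, the error is $O(\Delta x^\beta)$.*

*Proof.* The supports are uniformly bounded, so we may assume that $\delta$ is small. Let $\gamma^*$ be a random path of law $\xi^*$, with control $\alpha^*$, adjoint $P^*$, and initial point $x$. All chains below start from $X_0=\Pi(x)$.

*Step 1: expansion of the cost of a policy.* Consider any policy $\nu_k$ which is a Borel function of $(\gamma^*,X_k)$, and denote its mean and variance by $\bar a_k$ and $\sigma_k^2$. Let $\mathcal F_k$ be generated by $\gamma^*,X_0,\dots,X_k$. Define $W_0=0$ and
$$\Delta W_k=W_{k+1}-W_k=X_{k+1}-X_k-h\,b(t_k,X_k,\bar a_k).$$
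Because $b$ is affine in $a$, $W$ is a martingale. Since $\rho^2\le C\delta$,
$$|\Delta W_k|\le Ch,\qquad\mathbb E\big[|\Delta W_k|^2\mid\mathcal F_k\big]\le Ch^2(\sigma_k^2+\delta).\tag{5.5}$$

Let $\bar\alpha=\bar a_k$ on $[t_k,t_{k+1})$, and let $\gamma,P$ be the state and adjoint of $(x,\bar\alpha)$. Set
$$\|W\|=\max_k|W_k|,\qquad U=\|\bar\alpha-\alpha^*\|_{L^1},\qquad G=J(x,\bar\alpha)-v(x)\ge0 .$$
Put $Y(t)=X_k+(t-t_k)b(t_k,X_k,\bar a_k)$ on $[t_k,t_{k+1})$ and $Y(T)=X_N$, so that $Y$ jumps by $\Delta W_k$ at $t_{k+1}$. Grönwall's lemma gives
$$\|Y-\gamma\|_\infty+\|X-\gamma\|_\infty\le C(h+\|W\|),\qquad\|\gamma-\gamma^*\|_\infty+\|P-P^*\|_{W^{1,1}}\le CU.\tag{5.6}$$

The expected cost against the flow $(m(t_k))_k$ is $\mathcal C[m]=\mathbb E[\bar J+\sum_kh\mathcal R_k]$, where $\mathcal R_k=\mathcal R_k(X_k,\nu_k)$ and
$$\bar J=\sum_kh\big[\ell(t_k,\bar a_k,X_k,m(t_k))+\lambda\Theta(t_k,\bar a_k,X_k)\big]+g(X_N,m(T)).$$
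The product rule for $P\cdot(Y-\gamma)$ reads
$$\begin{aligned}P(T)\cdot(Y-\gamma)(T)={}&P(0)\cdot(X_0-x)+\sum_kP(t_{k+1})\cdot\Delta W_k\\&+\int_0^T\Big[P\cdot\big(b(\underline t,Y(\underline t),\bar\alpha)-b(t,\gamma,\bar\alpha)\big)-D_yH(t,\gamma,\bar\alpha,P)\cdot(Y-\gamma)\Big]dt .\end{aligned}$$
Expanding $g$ and $H$ to first order around $\gamma$, we deduce that
$$\begin{aligned}\bar J-J(x,\bar\alpha)={}&\int_0^T\Xi(t,Y(\underline t),\bar\alpha,P)\,dt+P(0)\cdot(X_0-x)\\&+\sum_kP(t_{k+1})\cdot\Delta W_k+O(\|Y-\gamma\|_\infty^2),\end{aligned}\tag{5.7}$$
where
$$\Xi(t,y,a,P)=H(\underline t,y,a,P)-H\big(t,y+(t-\underline t)b(\underline t,y,a),a,P\big)+\lambda\Theta(\underline t,a,y).$$

On bounded sets, the gradient of $\Xi$ in $(y,a,P)$ is $O(h+\lambda)$. By (5.6), the first two terms on the right of (5.7) therefore differ by at most $C\delta(\delta+\|W\|+U)$ from
$$\Omega=\int_0^T\Xi(t,\gamma^*,\alpha^*,P^*)\,dt+P^*(0)\cdot(X_0-x).$$
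This quantity does not depend on the policy. In the third term, summation by parts shows that replacing $P$ by $P^*$ costs at most $CU\|W\|$. The resulting sum has mean zero, since $P^*$ is $\mathcal F_0$-measurable. With $\mathcal C_0=\mathbb E[v(x)+\Omega]$, we have shown that
$$\Big|\mathcal C[m]-\mathcal C_0-\mathbb EG-\mathbb E\sum_kh\mathcal R_k\Big|\le C\,\mathbb E\big[(\delta+\|W\|)(\delta+\|W\|+U)\big].\tag{5.8}$$

*Step 2: a competitor.* Use the policy of Lemma 5.3(ii) with $a^\circ=\alpha^*(t_k)$, and mark its quantities with a tilde. Since $\alpha^*$ is Lipschitz, the mean control is uniformly within $C\delta$ of $\alpha^*$. Hence $\tilde U\le C\delta$, and (5.2) gives $\tilde G\le C\delta^2$. By (5.5) and Doob's inequality, $\mathbb E\|\tilde W\|^2\le C\delta^2$. Thus (5.6) and (5.8) yield
$$\tilde{\mathcal C}[m]\le\mathcal C_0+C\delta^2,\qquad\mathbb E\|\tilde X-\gamma^*\|_\infty\le C\delta.\tag{5.9}$$

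*Step 3: monotonicity.* From now on, quantities without a tilde refer to the policy of the discrete equilibrium, whose flow is $M$. The path $X$ has law $\xi$, so
$$d_1(\xi,\xi^*)\le\mathrm{err}:=\mathbb E\|X-\gamma^*\|_\infty\le C(\delta+\mathbb EU+\mathbb E\|W\|).\tag{5.10}$$
For a path $y$, let
$$\Phi(y)=\sum_kh\big[f(t_k,y(t_k),M_k)-f(t_k,y(t_k),m(t_k))\big]+g(y(T),M_N)-g(y(T),m(T)).$$
By (H4)(i), $\mathbb E\Phi(X)\ge\mathbb E\Phi(\gamma^*)$. By (H4)(ii), $\Phi$ is Lipschitz on the bounded set of paths under consideration, with constant $C\,\mathrm{err}$.

Given $\gamma^*$, the competitor is an ordinary policy started at $X_0$, so $\mathcal C[M]\le\tilde{\mathcal C}[M]$. Therefore
$$\mathcal C[m]-\tilde{\mathcal C}[m]\le\mathbb E\Phi(\tilde X)-\mathbb E\Phi(X)\le\mathbb E\Phi(\tilde X)-\mathbb E\Phi(\gamma^*)\le C\delta\,\mathrm{err}.$$
Set $\Sigma=\mathbb E\sum_kh\sigma_k^2\mathbf 1_{\{\sigma_k^2>\Lambda\delta\}}$. Combining the last inequality with (5.8)–(5.10) and Lemma 5.3(i) gives
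$$\mathbb EG+\Sigma\le C\big(\delta^2+\delta\,\mathbb EU+\mathbb E\|W\|^2+\mathbb E[U\|W\|]\big).\tag{5.11}$$

*Step 4: the martingale terms.* Write $W=W'+W''$, where $W'$ collects the increments with $\sigma_k^2\le\Lambda\delta$. Both parts are martingales. By (5.5) and Doob's inequality,
$$\mathbb E\|W'\|^2\le C\delta^2,\qquad\mathbb E\|W''\|^2\le C\delta\Sigma.\tag{5.12}$$
Since $U\le2LT$, for every $\theta\in(0,1)$ we have
$$\mathbb E[U\|W''\|]\le C(\delta\Sigma\,\mathbb EU)^{1/2}\le\theta\Sigma+C\theta^{-1}\delta\,\mathbb EU.\tag{5.13}$$

For $W'$ we use the Burkholder–Rosenthal inequality [2, Theorem 21.1],
$$\mathbb E\|W'\|^4\le C\,\mathbb E\Big(\sum_k\mathbb E\big[|\Delta W_k'|^2\mid\mathcal F_k\big]\Big)^2+C\,\mathbb E\max_k|\Delta W_k'|^4 .$$
Applied conditionally on $\mathcal F_0$, it gives $\mathbb E[\|W'\|^4\mid\mathcal F_0]\le C\delta^4$. Let $E_0=\{\|W'\|\le\delta\}$ and $E_j=\{2^{j-1}\delta<\|W'\|\le2^j\delta\}$ for $j\ge1$. Then $\mathbb P(E_j\mid\mathcal F_0)\le C16^{-j}$.

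On $E_j$, Lemma 5.1 with $s_j=2^j\delta/\theta$ gives $U\|W'\|\le C\theta G+2^j\delta\,\omega_{s_j}(x)$. Since $x$ is $\mathcal F_0$-measurable and has law $m_0$,
$$\mathbb E[U\|W'\|]\le C\theta\,\mathbb EG+C\sum_{j\ge0}16^{-j}2^j\delta s_j\le C\theta\,\mathbb EG+C\theta^{-1}\delta^2.\tag{5.14}$$

*Step 5: conclusion.* Insert (5.12)–(5.14) in (5.11). For a small fixed $\theta$ and small $\delta$, we obtain
$$\mathbb EG+\Sigma\le C\delta(\delta+\mathbb EU).$$
Lemma 5.1 also gives $\mathbb EU\le C(\mathbb EG/s+s)$ for every $s>0$, hence $(\mathbb EU)^2\le C\,\mathbb EG$. It follows that $\mathbb EU\le C\delta$ and $\Sigma\le C\delta^2$. By (5.10) and (5.12), $\mathrm{err}\le C\delta$.

The bound on the marginals follows because $e_t$ is 1-Lipschitz. For the last assertion, note that $\lambda=h$ and $\tau\le C\Delta x^{1-\beta+q(2-3\beta)}$, and take $q$ large. ∎

**Remark 5.1.** The theorem applies, for instance, to control of the acceleration with a quadratic control cost, any smooth potential bounded below, and Gaussian convolution couplings. It does not apply to the cost $|a|^4/4$ in the numerical tests of [13], whose Hessian vanishes at the origin. For that cost we prove only Theorem 4.1.

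## 6. An example with matching lower bounds

Let $d=4$ and $r=2$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $|\zeta|\le5$ and $\zeta(s)=s$ on $[3,4]$, and set
$$b(t,x,a)=(a_1,a_2,0,t),\qquad\ell=\tfrac12(a_1-\zeta(x_3))^2+a_2^2+a_2-\sin a_2,\qquad g=0 .$$
Let $m_0$ be uniform on $[0,1]^2\times[3,4]\times[0,1]$ and $M_0=\Pi\sharp m_0$. Fix any $C_{\rm b}\ge5$, take $T=1/(5C_{\rm b})$, and use the cutoff $R(x)=C_{\rm b}(1+|x|)$.

The optimal control is the constant $(\zeta(x_3),0)$. The assumptions of [13] hold, and so do (H1)–(H4), (R), and (5.1), with $R^*=4$.

**Theorem 6.1.** *For this game there are $c,c_1>0$ such that, for all $\Delta x\le\Delta t$ and $\varepsilon>0$,*
$$d_1(\xi,\xi^*)\ge c\min\Big\{1,\ \Delta t+\frac\varepsilon{\Delta t}+\frac{\Delta x^2}{\Delta t^2}\Big\}\ge c\,\Delta x^{2/3}.$$
*If moreover $\varepsilon\le c_1\Delta x^2/\Delta t$, then*
$$d_1(\xi,\xi^*)\ge c\Big(\Delta t+\frac{\Delta x}{\Delta t}\Big)\ge c\,\Delta x^{1/2}.$$
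*In particular, a sequence of discrete equilibria converges narrowly to $\xi^*$ if and only if (1.2) holds.*

*Proof.* Along any discrete path, $x_3\in[3,4]$ is constant. By induction, $|x_1|,|x_2|\le1+5C_{\rm b}t_k\le2$ and $|x_4|\le1+(T+1)t_k\le2$. Hence $|x|=x_3$, and the cutoff is constant along the path. By backward induction, $V_k$ depends only on $x_3$.

At every step the optimal policy is therefore the product law proportional to $e^{-\ell/\lambda}$ on $(\rho\mathbb Z\cap[-R,R])^2$. Let $(\bar a_1,\bar a_2)$ be its mean. The function
$$|\gamma_1(T)-\gamma_1(0)-T\gamma_3(0)|+|\gamma_2(T)-\gamma_2(0)|+|\gamma_4(T)-\gamma_4(0)-T^2/2|$$
is 7-Lipschitz on $\Gamma$ and vanishes $\xi^*$-a.e. Since $\sum_kht_k=T^2/2-Th/2$, Jensen's inequality gives
$$7\,d_1(\xi,\xi^*)\ge T\Big(\frac h2+\int\big(|\bar a_1-x_3|+|\bar a_2|\big)\,dM_0\Big).\tag{6.1}$$
We bound the integral in three ranges of $\lambda$.

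*Case $\lambda\le c_1\rho^2$.* The points $s\in[3,4]$ with $\operatorname{dist}(s,\rho\mathbb Z)\in[\rho/5,\rho/4]$ have measure at least $1/20$. Rounding moves them by at most $\rho h/2\le\rho/50$. Thus $\operatorname{dist}(x_3,\rho\mathbb Z)\in[\rho/6,\rho/3]$ on a set of $M_0$-mass at least $1/20$.

On this set, the lattice point $j$ steps away from the one nearest to $x_3$ has probability at most $e^{-j^2/(6c_1)}$. Choose $c_1\le1$ so that $\sum_{j\in\mathbb Z}|j|e^{-j^2/(6c_1)}\le1/12$. Then $|\bar a_1-x_3|\ge\rho/12$ there, and the integral is at least $\rho/240$.

*Case $\lambda\ge\lambda_1$.* As $\lambda\to\infty$, the law of $a_1$ approaches the uniform law on a symmetric set, uniformly in $\rho$ and $x_3$. For a large constant $\lambda_1$ we therefore have $|\bar a_1|\le1$, and the integral is at least $2$.

*Case $c_1\rho^2\le\lambda\le\lambda_1$.* Pairing opposite lattice points gives
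$$-\bar a_2=\frac2Z\sum_{z\in\rho\mathbb Z\cap(0,R]}z\,e^{-z^2/\lambda}\sinh\frac{z-\sin z}\lambda ,$$
where $Z$ is the normalizing sum. Since $z^2+z-\sin z\ge z^2/2$, we have $Z\le1+\sqrt{2\pi\lambda}/\rho$.

Let $u=\max\{\rho,\sqrt{\lambda/\lambda_1}\}\le1$. Then $u^2\asymp\lambda$ and $Z\le Cu/\rho$. All terms of the sum are nonnegative. The interval $[u,2u]$ contains at least $u/(2\rho)$ lattice points, and each contributes at least $cu^4/\lambda$. Hence $|\bar a_2|\ge c\lambda\ge c'(\lambda+\rho^2)$.

The lower bounds now follow from (6.1), because $h\rho=\Delta x$ implies $h+\rho^2\ge\Delta x^{2/3}$ and $h+\rho\ge\Delta x^{1/2}$. The supports are uniformly bounded, so narrow convergence is equivalent to convergence in $d_1$. This proves that (1.2) is necessary, and Theorem 4.1 shows that it is sufficient. ∎
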